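\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\cal R}}

\title{How often must an intermittent forecaster pass?\\
Sharp rates for processes with a regeneration word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai and Weiss proved that a forecasting scheme which is pointwise consistent for all stationary ergodic binary processes with almost surely continuous conditional probability cannot eventually forecast at all times on every finite order Markov chain. Their counterexamples forget the past whenever the word $001$ appears. We determine how many of the first $n$ times must be omitted on Markov chains when consistency is required for all processes which regenerate at a given word $u$. The optimal order is $\log n$ if $u$ is a single letter (renewal processes), and $(\log n)^2\log\log n$ if $u$ is $01$ or $10$. For every other word one can achieve $O(n^\alpha)$ with some $\alpha<1$ depending on the chain, but no single $\alpha<1$ serves for all chains. On finite modifications of fair coin tossing, the optimal order for $u=001$ is $n^{\alpha_0}(\log n)^{1-\alpha_0}$, where $2^{\alpha_0}$ is the golden ratio.
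\end{abstract}

\section{Introduction and Statement of Results}

In \cite{Cover75} Cover asked whether $P(X_{n+1}=1|X_0^n)$ can be estimated from $X_0^n=(X_0,\dots,X_n)$, with an error tending to zero almost surely, for every stationary and ergodic binary time series. Bailey \cite{Bailey76} and Ryabko \cite{Ryabko88} proved that it cannot (see also \cite{GYMY98}). Morvai \cite{Mo03} found that it can if the forecaster chooses when to speak.

Throughout, a {\it process} is a stationary and ergodic binary time series, and a {\it Markov chain} is a process which is Markov of some finite order. A {\it scheme} consists of stopping times $\lambda_0<\lambda_1<\cdots$ and estimators $h_k(X_0^{\lambda_k})$. It is {\it consistent} for a process if, almost surely, all $\lambda_k$ are finite and
$$
\lim_{k\to\infty}|h_k(X_0^{\lambda_k})-P(X_{\lambda_k+1}=1|X_0^{\lambda_k})|=0 .
$$
At the times which are not among the $\lambda_k$ the scheme {\it passes}. Let $A_n$ be the number of passes at the times $0,\dots,n$. Thus $A_{\lambda_k}=\lambda_k-k$.

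Morvai and Weiss \cite{MW05} showed that a scheme for which $A_n$ is almost surely bounded on every Markov chain is inconsistent for some process whose conditional probability $P(X_1=1|X_{-\infty}^0)$ is almost surely continuous. Their counterexample has a much stronger property, which we now name. For a finite word $a$, let $|a|$ be its length, $p(a)$ its probability, and $p(1|a)=p(a1)/p(a)$.

\bigskip\noindent
{\sc Definition}
A nonempty word $a$ with $p(a)>0$ is a {\it memory word} if $p(1|za)=p(1|a)$ whenever $p(za)>0$. A nonempty word $u$ with $p(u)>0$ is a {\it regeneration word} if every word of positive probability which begins with $u$ is a memory word. The class of processes with regeneration word $u$ is denoted by $\R(u)$.

\bigskip
The class $\R(1)$ consists of the binary renewal processes, and the counterexamples of \cite{MW05} lie in $\R(001)$. Every Markov chain has a regeneration word. For a process in $\R(u)$ the conditional probability is locally constant on the set of pasts containing $u$, so it is almost surely continuous. This suggests a quantitative question.

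\bigskip\noindent
{\bf Problem}

{\it If a scheme is consistent for all processes in $\R(u)$, how slowly can $A_n$ grow on Markov chains?}

\bigskip
The closest earlier results, all due to Morvai and Weiss, concern the density of the stopping times. For finitarily Markovian processes they obtained positive density \cite{MW05b}, then density $1-\epsilon$ \cite{MW07}, and density one when the memory length has exponential tails \cite{MW21}. They also obtained density one for Markov chains on countable alphabets \cite{MW07} and, under a moment condition, for the residual waiting time of a renewal process \cite{MW08}. In \cite{MW07,MW08} a forecast rests on about $n^{1-\gamma}$ earlier occurrences of the current context, for a fixed $0<\gamma<1$. We know of no earlier determination of the order of $A_n$, even for renewal processes.

The answer divides the words into three types. Logarithms are natural unless a base is shown. The constant in an almost sure bound $O(\cdot)$ may depend on the process and on the sample path.

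\begin{theorem}\label{Thmain}
Let $u$ be a nonempty word and $f$ a positive function. A scheme which is consistent for $\R(u)$ and for all Markov chains, and which satisfies $A_n=O(f(n))$ almost surely on every Markov chain, exists if and only if
$$
\begin{array}{ll}
\displaystyle\liminf_{n\to\infty}\frac{f(n)}{\log n}>0 &\mbox{when $u\in\{0,1\}$ (type I),}\\[4mm]
\displaystyle\liminf_{n\to\infty}\frac{f(n)}{(\log n)^2\log\log n}>0\quad &\mbox{when $u\in\{01,10\}$ (type II),}\\[4mm]
\displaystyle\liminf_{n\to\infty}\frac{\log f(n)}{\log n}\ge 1 &\mbox{for all other $u$ (type III).}
\end{array}
$$
The last condition is also necessary and sufficient when $\R(u)$ is replaced by the class of all processes which have a regeneration word.
\end{theorem}

All three cases come from one formula. Call a word $v$, possibly empty, a {\it context} if $u$ occurs in $uv$ only at the beginning. Let $V$ be the set of contexts and $W_\ell$ the number of contexts of length $\ell$. For a process in $\R(u)$ put
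$$
\psi(v)=1+\log W_{|v|},\qquad
\Phi(n)=\sum_{v\in V}\min\{n\,p(uv),\ \psi(v)\}.
$$

\begin{theorem}\label{Thupper}
For every finite or infinite list of nonempty words $u_1,u_2,\dots$ there is a scheme which is consistent, with $A_n/n\to0$ almost surely, for all Markov chains and all processes in $\bigcup_i\R(u_i)$. On a Markov chain it satisfies
$$
A_n=O(\Phi(n))\quad\mbox{almost surely,}
$$
where $\Phi$ is formed with the first word of the list which is a regeneration word of the chain. If there is no such word, $A_n$ is almost surely bounded.
\end{theorem}

For $\theta:V\to(0,1)$ bounded away from $0$ and $1$, let $P_\theta$ be the process in $\R(u)$ with $p(1|uv)=\theta(v)$ for all $v\in V$. (It is constructed in Section~4.) A {\it finite modification} of $\theta$ is a function which differs from it at finitely many contexts. If $P_\theta$ is a Markov chain, then so are the processes given by its finite modifications.

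\begin{theorem}\label{Thlower}
Let $u$ be a nonempty word, $0<\eta\le1/4$, and $\theta_0:V\to[2\eta,1-2\eta]$. Put $\Theta=\{\theta:\sup_v|\theta(v)-\theta_0(v)|\le\eta\}$. If a scheme is consistent for all $P_\theta$ with $\theta\in\Theta$, then for every $C>0$ and $0<\delta<1$ there is a finite modification $\theta\in\Theta$ of $\theta_0$ such that
$$
\liminf_{n\to\infty}P_\theta(A_n>C\,\Phi(n))\ge1-\delta ,
$$
where $\Phi$ is formed with $P_\theta$ and $u$.
\end{theorem}

\begin{corollary}\label{Cor}
Let $u=001$ and $\alpha_0=\log_2\frac{1+\sqrt5}{2}=0.694\ldots$. Consider the Markov chains $P_\theta$ with $\theta(v)=1/2$ for all but finitely many $v$. Some scheme consistent for $\R(001)$ has
$$
A_n=O\left(n^{\alpha_0}(\log n)^{1-\alpha_0}\right)
$$
almost surely on each of these chains. No scheme consistent for $\R(001)$ achieves this with $o$ in place of $O$.
\end{corollary}

\noindent
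{\bf Remark:}
For each $u$, Theorem~\ref{Thlower} implies the theorem of \cite{MW05}. Theorem~\ref{Thupper} shows that the lower bound has the best order obtainable from counterexamples in $\R(u)$. It makes no claim about the whole class of almost surely continuous processes. For $u=1$ and finite modifications of $\theta_0=1/2$ we have $\Phi(n)=\log_2n+O(1)$, so the constant in the bound $O(\log n)$ cannot be uniform over Markov chains.

The cost $\psi(v)$ of a context is governed by the width of the tree $V$. A union bound over all contexts would put the size of the tree in place of its width, and would lose a factor $\log\log n$ for renewal processes. Our scheme needs a union bound only over antichains.

Several ingredients come from elsewhere. Tests for memory words are due to Morvai and Weiss \cite{MW07,MW13}, and we include a short version. Passing until a state has been sampled often enough is familiar from their work and from learning theory \cite{LLW08}. The construction of a bad process as a limit of successive modifications follows \cite{Ryabko88,GYMY98,MW05}. At each stage we hide a sparse random set of changes, using the second moment method of sparse signal detection \cite{Ingster97,DJ04}.

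\section{Proof of Theorem~\ref{Thmain} and Corollary~\ref{Cor}}

We begin with some facts which are used in all the proofs. An {\it antichain} is a set of words none of which is a prefix of another.

\begin{lemma}\label{Ltree}
(a) The set $V$ is closed under taking prefixes, $W_\ell$ is nondecreasing, and $\sum_{v\in B}W_{|v|}^{-2}<2$ for every antichain $B\subseteq V$.

(b) For type I, $W_\ell=1$. For type II, $W_\ell=\ell+1$. For type III there are a letter $a$ and a word $b$, containing the other letter exactly once, such that the concatenations of copies of $a$ and $b$ are distinct contexts. In particular $2^{\lfloor\ell/|b|\rfloor}\le W_\ell\le2^\ell$.
\end{lemma}

\noindent{\sc Proof:}
By symmetry let $u$ end in $1$, and put $m=|u|$. A prefix of a context is a context, and $v\in V$ implies $v0\in V$. Hence $W_\ell$ is nondecreasing. List an antichain as $v_1,v_2,\dots$ by nondecreasing length. Padding $v_1,\dots,v_i$ with zeros gives $i$ distinct contexts of length $|v_i|$. Thus $W_{|v_i|}\ge i$, which proves (a).

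For $u=1$ the contexts are the words $0^i$, and for $u=01$ they are the words $1^i0^j$. If $u=0^{m-1}1$ with $m\ge3$, take $a=1$ and $b=01$. For the remaining words take $a=0$ and $b=0^m1$. In both cases no appended $1$ can complete an occurrence of $u$, and the concatenations are uniquely decodable. The blocks $a^{|b|}$ and $b$ give the lower bound on $W_\ell$. \hfill$\Box$

\bigskip
Consider a process in $\R(u)$, and write $\theta(v)=p(1|uv)$ when $p(uv)>0$. Let $\tau$ be the first $t$ for which $X_0^t$ ends in $u$. For $t\ge\tau$ let $S_t$ be the unique context such that $X_0^t$ ends in $uS_t$. Then
$$
P(X_{t+1}=1|X_0^t)=\theta(S_t).
$$
The visits of $S_t$ to the empty word divide the time from $\tau$ on into independent and identically distributed {\it excursions}, of mean length $1/p(u)$. An excursion visits $v$ at most once, and does so with probability $q(v)=p(uv)/p(u)$.

The letters which follow the successive visits to $v$ form the {\it row} of $v$. As for any recurrent chain with countably many states, the rows are independent of each other and of $X_0^\tau$, and the row of $v$ consists of independent Bernoulli$(\theta(v))$ variables. The whole path is obtained from $X_0^\tau$ by reading, at each time, the next unused entry in the row of the current context.

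If the process is a Markov chain of order $K$, its $K$-blocks of positive probability form a finite irreducible chain. So there are $C_0$ and $\rho<1$ such that
\begin{equation}\label{tail}
P(\mbox{$u$ is not completed at any of the times }t+1,\dots,t+\ell\,|X_0^t)\le C_0\rho^\ell .
\end{equation}
In particular $\sum_{v\in V,|v|=\ell}p(uv)\le C_0\rho^\ell$.

\bigskip
We now derive Theorem~\ref{Thmain} from Theorems~\ref{Thupper} and~\ref{Thlower}.

\medskip\noindent
{\it Sufficiency.} Take a Markov chain in $\R(u)$. By (\ref{tail}), for a suitable constant $\nu$ the contexts longer than $\nu\log n$ contribute $O(1)$ to $\Phi(n)$. Hence
$$
\Phi(n)\le O(1)+\sum_{\ell\le\nu\log n}W_\ell(1+\log W_\ell).
$$
This is $O(\log n)$ for type I and $O((\log n)^2\log\log n)$ for type II. For any $u$ and $0<\alpha<1$, the bound $\min\{x,y\}\le x^\alpha y^{1-\alpha}$ and H\"older's inequality give
$$
\Phi(n)\le n^\alpha\sum_{\ell\ge0}(1+\ell)\,2^{\ell(1-\alpha)}(C_0\rho^\ell)^\alpha .
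$$
The series converges when $\alpha$ is close enough to $1$. Now apply Theorem~\ref{Thupper}, either to the list consisting of $u$ alone or to a list of all nonempty words.

\medskip\noindent
{\it Necessity.} For types I and II let $\theta_0=1/2$, and let $g(n)$ be $\log n$ and $(\log n)^2\log\log n$ respectively. For each finite modification of $\theta_0$, $p(uv)$ lies between two positive constant multiples of $2^{-|v|}$. For large $n$, every context of length at most $\frac12\log_2n$ therefore contributes $\psi(v)$ to $\Phi(n)$, and so $\liminf\Phi(n)/g(n)>0$.

For type III fix $0<\alpha<1$ and let $g(n)=n^\alpha$. Take $a,b$ from Lemma~\ref{Ltree}. Let $\theta_0$ be the constant function describing independent letters which equal $a$ with probability $1-x$, and denote its word probabilities by $p_0$. Choose $x>0$ so small that
$$
p_0(a)^\alpha+p_0(b)^\alpha=(1-x)^\alpha+(1-x)^{\alpha(|b|-1)}x^\alpha\ge1 .
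$$
Given $0<y<1$, concatenate copies of $a$ and $b$ in all possible ways, stopping as soon as $p_0$ is at most $y$. Replacing $v$ by the two words $va$ and $vb$ does not decrease $\sum p_0(v)^\alpha$, so we end with at least $y^{-\alpha}$ contexts. Each of them has $p_0(v)\ge y\min\{p_0(a),p_0(b)\}$. For a finite modification of $\theta_0$, $p(uv)$ is at least a constant times $p_0(v)$. Taking $y$ to be a large constant divided by $n$, we again get $\liminf\Phi(n)/g(n)>0$.

If $f$ violates the stated condition, then $f(n_j)/g(n_j)\to0$ along some sequence $n_j\to\infty$ (for type III, with a suitable $\alpha$). By Theorem~\ref{Thlower} and Fatou's lemma there is a Markov chain on which, with probability at least $1/2$, $A_{n_j}>\Phi(n_j)$ for infinitely many $j$. On this event $A_n/f(n)$ is unbounded. This proves Theorem~\ref{Thmain}.

\medskip
For $u=001$ a context is a concatenation of copies of $1$ and $01$, followed by a run of zeros. So $W_\ell$ is of exact order $2^{\alpha_0\ell}$. For the chains in Corollary~\ref{Cor}, $\Phi(n)$ is thus of exact order
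$$
\sum_{\ell\ge0}2^{\alpha_0\ell}\min\{n2^{-\ell},\ell+1\}.
$$
The terms increase geometrically until $2^\ell$ is of order $n/\log n$, and decrease geometrically afterwards. The sum is therefore of order $(n/\log n)^{\alpha_0}\log n$, and the corollary follows from Theorems~\ref{Thupper} and~\ref{Thlower}. \hfill$\Box$

\section{Proof of Theorem~\ref{Thupper}}

{\it Step 1. Tests.}
For a nonempty word $a$ let $N_n(a)$ be the number of $t<n$ such that $X_0^t$ ends in $a$. Let $\bar p_N(a)$ be the average of the letters following the first $N$ occurrences of $a$. If $N_n(a)\ge1$, put
$$
\hat p_n(a)=\bar p_{N_n(a)}(a),\qquad
r_n(a)=\sqrt{\frac{|a|+\log(N_n(a)+1)}{N_n(a)}} ,
$$
and otherwise put $\hat p_n(a)=0$. Say that $a$ is {\it rejected} at time $n$ if for some $z$ with $N_n(za)\ge1$,
$$
|\hat p_n(za)-\hat p_n(a)|>r_n(za)+r_n(a).
$$

The letters following the occurrences of a memory word $a$ are independent and identically distributed. By Hoeffding's inequality,
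$$
P\left(|\bar p_N(a)-p(1|a)|>\sqrt{(|a|+\log(N+1))/N}\right)\le2e^{-2|a|}(N+1)^{-2}.
$$
This is summable over all pairs $(a,N)$, so almost surely only finitely many of these events occur. Moreover $N_n(a)\to\infty$ for every memory word $a$, and $za$ is a memory word with the same conditional probability whenever $p(za)>0$. Consequently, from some time on no memory word is rejected. By the ergodic theorem, each other word of positive probability is rejected from some time on. Words of probability zero are never rejected.

Let $K_n$ be the minimum of $\lceil\log(n+2)\rceil$ and the least $k\ge1$ such that no word of length $k$ is rejected at time $n$. Call $u$ {\it accepted} at time $n$ if $N_n(u)\ge1$ and no word beginning with $u$ is rejected. The following hold almost surely for every process.
\begin{itemize}
\item If it is a Markov chain, $K_n$ is eventually a constant $K$, and the chain has order at most $K$. Otherwise $K_n\to\infty$.
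\item A regeneration word is accepted at all large times. Any other word is accepted only finitely often.
\end{itemize}

\noindent
{\it Step 2. The scheme.}
At time $n$ write $K=K_n$. If none of the first $K$ words of the list is accepted, forecast $\hat p_n(X_{n-K+1}^n)$. Otherwise let $u$ be the first accepted word and $v=S_n$ the current context. For $w\in V$ let $s_K(w)$ be the suffix of $uw$ of length $\min\{K,|uw|\}$. Forecast $\hat p_n(s_K(v))$ if
\begin{itemize}
\item[(i)] $N_n(uv)\ge K^2\psi(v)$, and
\item[(ii)] $|\hat p_n(uw)-\hat p_n(s_K(w))|\le1/K$ for every prefix $w$ of $v$, including the empty word and $v$ itself.
\end{itemize}
If either condition fails, pass.

On a Markov chain, every late forecast has the form $\hat p_n(s)$, where $s$ is a suffix of $X_0^n$ belonging to a fixed finite set of memory words. So the error tends to zero. If none of the first $K$ words of the list is a regeneration word of the chain, there are only finitely many passes and all the assertions hold.

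In every remaining case covered by the theorem, the word $u$ is eventually the first regeneration word of the list. Fix this $u$. For each fixed $v$ with $p(uv)>0$, condition (i) holds for all large $n$, because $N_n(uv)$ grows linearly. So does (ii): for a Markov chain the two frequencies have the same limit, and otherwise $s_{K_n}(w)=uw$ eventually. Hence there are only finitely many passes at each context, and $A_n/n\to0$ by the ergodic theorem.

\medskip\noindent
{\it Step 3. Consistency when the process is not a Markov chain.}
Let $\epsilon$ be the reciprocal of a positive integer. For $K\ge1$, a word $s$ of length at most $K$, and $y\in\{0,\epsilon,2\epsilon,\dots,1\}$, let $B(K,s,y)$ consist of the minimal elements, in the prefix order, of
$$
\{w\in V:\ p(uw)>0,\ s_K(w)=s,\ |\theta(w)-y|>3\epsilon\}.
$$
This is a nonrandom antichain. Let $E_K$ be the event that $|\bar p_N(uw)-\theta(w)|>\epsilon$ for some $s$, $y$, $w\in B(K,s,y)$ and $N\ge K^2\psi(w)$. For $K\ge1/\epsilon$,
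$$
\sum_{N\ge K^2\psi(w)}2e^{-2\epsilon^2N}\le\frac{2e^{-2\epsilon^2K^2}}{1-e^{-2\epsilon^2}}\,W_{|w|}^{-2}.
$$
Hoeffding's inequality and Lemma~\ref{Ltree}(a) now give $P(E_K)=O(2^Ke^{-2\epsilon^2K^2})$. Since $K_n\to\infty$, almost surely for all large $n$ the event $E_{K_n}$ fails and $1/K_n\le\epsilon$.

Suppose that at such a time the forecast $h=\hat p_n(s)$ is made, where $K=K_n$, $v=S_n$ and $s=s_K(v)$. Choose a grid point $y$ with $|h-y|\le\epsilon$. If $|\theta(v)-y|>3\epsilon$, then $v$ has a prefix $w\in B(K,s,y)$. By (i),
$$
N_n(uw)\ge N_n(uv)\ge K^2\psi(v)\ge K^2\psi(w).
$$
The failure of $E_K$ and condition (ii) then yield
$$
|\theta(w)-y|\le|\theta(w)-\hat p_n(uw)|+|\hat p_n(uw)-h|+|h-y|\le3\epsilon,
$$
which contradicts $w\in B(K,s,y)$. Therefore $|h-\theta(v)|\le4\epsilon$, and the scheme is consistent.

\medskip\noindent
{\it Step 4. The number of passes on a Markov chain.}
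Let $K$ be the final value of $K_n$. If only finitely many contexts have positive probability, $A_n$ is bounded by Step~2. Otherwise there is such a context $v$ of every length. The nonzero transition probabilities are bounded below, so $np(uv)\ge1$ when $n$ is large and $|v|$ is at most a small constant times $\log n$. Thus we may assume $\log n=O(\Phi(n))$.

The sets $H_n=\{v\in V:np(uv)\ge\psi(v)\}$ are finite, closed under taking prefixes, and increasing in $n$. We have
$$
\Phi(n)=\sum_{v\in H_n}\psi(v)+n\sum_{v\notin H_n}p(uv).
$$
Let $Y_n$ be the number of $t\in[\tau,n]$ with $S_t\notin H_n$, and let $Z$ be the time which one excursion spends outside $H_n$. Then
$$
P(Z\ge1)\le EZ\le\frac{\Phi(n)}{np(u)}.
$$
By (\ref{tail}), applied at the first time outside $H_n$, there are $\zeta>0$ and $C_1$, independent of $n$, with $Ee^{\zeta Z}\le1+C_1P(Z\ge1)$. The first $n+1$ excursions cover $[\tau,n]$, whence
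$$
P(Y_n>x)\le\exp\left(-\zeta x+2C_1\Phi(n)/p(u)\right).
$$
By the Borel--Cantelli lemma, $Y_n=O(\Phi(n)+\log n)=O(\Phi(n))$ almost surely. Apart from finitely many initial times, the number of failures of (i) up to time $n$ is therefore at most
$$
Y_n+\sum_{v\in H_n}(K^2\psi(v)+1)=O(\Phi(n)).
$$

Call a time $t\ge\tau$ {\it doubtful} if some prefix $w$ of $S_t$ has $N_t(uw)\ge1$ and $|\hat p_t(uw)-\theta(w)|>1/(2K)$. Call the pair $(w,N_t(uw))$ a {\it witness}. There are only finitely many words $s_K(w)$, so for large $t$ we have $|\hat p_t(s_K(w))-\theta(w)|\le1/(2K)$ for all $w$ with $p(uw)>0$. Hence a late time at which (i) holds and (ii) fails is doubtful. It remains to count the doubtful times.

Let $M(w)$ be the number of $N\ge1$ with $|\bar p_N(uw)-\theta(w)|>1/(2K)$. These variables depend on different rows, so they are independent. By Hoeffding's inequality their second moments are uniformly bounded. Enumerate the contexts in the order in which they enter the sets $H_n$. The strong law of large numbers gives
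$$
\sum_{w\in H_n}M(w)=O(|H_n|)=O(\Phi(n)).
$$
A pair $(w,N)$ can be a witness only during the $N$th and the $(N+1)$st excursion which visit $w$. At most $Y_n$ pairs with $w\notin H_n$ are witnesses by time $n$. So the number of excursions containing a doubtful time $t\le n$ is at most
$$
2\sum_{w\in H_n}M(w)+2Y_n=O(\Phi(n)).
$$

In the $i$th excursion containing a doubtful time, let $G_i$ be the number of steps from its first doubtful time to its end. Put $G_i=0$ if there is no such excursion. These first doubtful times are stopping times, so by (\ref{tail}) the $G_i$ have uniformly bounded conditional second moments. The strong law for martingale differences gives $G_1+\dots+G_j=O(j)$ almost surely. Thus there are $O(\Phi(n))$ doubtful times up to $n$, and Theorem~\ref{Thupper} follows. \hfill$\Box$

\section{Proof of Theorem~\ref{Thlower}}

Put $m=|u|$. Every $\theta\in\Theta$ takes values in $[\eta,1-\eta]$. Define a chain on $V$ as follows. In state $v$ it writes a letter $x$, equal to $1$ with probability $\theta(v)$. It then moves to $vx$ if $vx\in V$, and to the empty word otherwise. From any state the next $m$ letters spell $u$ with probability at least $\eta^m$. So the chain is irreducible and positive recurrent, and the letters written by its stationary version form the process $P_\theta$. We have
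\begin{equation}\label{unif}
q(v)\ge\eta^{|v|},\qquad
\sum_{|z|=\ell,\ vz\in V}q(vz)\le q(v)(1-\eta^m)^{\lfloor\ell/m\rfloor},\qquad
p(u)\ge\frac{\eta^m}{m},
\end{equation}
the last because $1/p(u)=\sum_vq(v)$.

By (\ref{unif}) this series converges uniformly in $\theta$. Conditioning on the initial state shows that the probability of each finite word is continuous in $\theta$ for the topology of pointwise convergence. By Scheff\'e's lemma, the law of $X_0^\tau$ is then continuous in total variation.

The constants $c_1,c_2,\dots$, $\beta$ and $\kappa$ below depend only on $u$ and $\eta$. Let $L=L(n)$ be $1$, $\log\log n$ or $\log n$, according as $u$ is of type I, II or III. Let $R(x)$ be the number of contexts with $q(v)\ge1/x$.

\begin{lemma}\label{Lcount}
There is $0<\beta<1$ such that for all $\theta\in\Theta$, all $t,x\ge1$ and all large $n$,
$$
R(tx)\le c_1t^\beta R(x),\qquad \Phi(n)\le c_2LR(n/L).
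$$
\end{lemma}

\noindent{\sc Proof:}
Choose $\beta$ with $2^{1-\beta}(1-\eta^m)^{\beta/m}<1$. H\"older's inequality on each level, together with (\ref{unif}), gives
$$
\sum_{z:\,vz\in V}q(vz)^\beta\le c_3q(v)^\beta .
$$
A context counted by $R(tx)$ but not by $R(x)$ has a shortest prefix $v$ with $q(v)<1/x$. There are at most $2R(x)$ such prefixes. Each has at most $c_3(txq(v))^\beta\le c_3t^\beta$ extensions counted by $R(tx)$. This proves the first inequality.

By (\ref{unif}), the contexts longer than $c_4\log n$ contribute at most $1$ to $\Phi(n)$. By Lemma~\ref{Ltree}(b), the others have $\psi(v)\le c_5L$ with some $c_5\ge1$. Therefore
$$
\Phi(n)\le1+c_5L\sum_v\min\left\{\frac nLq(v),1\right\}
=1+c_5L\int_0^1R\left(\frac{n}{Lt}\right)dt .
$$
The integral is at most $c_1R(n/L)/(1-\beta)$. \hfill$\Box$

\bigskip
For a finite nonempty $D\subseteq V$ and positive integers $k,M$, let $F(D,k,M)$ be the following event: during the first $k$ excursions no context in $D$ is visited more than $M$ times, and at least half of the contexts in $D$ receive a forecast. The next lemma says that a scheme with few passes must forecast on little evidence.

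\begin{lemma}\label{Lband}
There is $\Gamma$, depending only on $u,\eta,C,\delta$, with the following property. Suppose that $\theta\in\Theta$ and that $P_\theta(A_n\le C\Phi(n))>\delta$ for infinitely many $n$. Then for every $\ell$ there are $D,k,M$ such that all words of $D$ are longer than $\ell$, and
\begin{equation}\label{band}
M\le\Gamma\log(e|D|),\qquad P_\theta(F(D,k,M))\ge\delta/8 .
\end{equation}
\end{lemma}

\noindent{\sc Proof:}
Let $\Lambda$ be a positive integer, to be fixed below, and take a large $n$ as in the hypothesis. Put $J=\Lambda\lceil L\rceil$ and $k^*=\lfloor p(u)n/2\rfloor$. For each $i\ge0$ with $2^{i+2}J\le k^*$ let
$$
D_i=\{v\in V:2^{-i-1}<q(v)\le2^{-i}\}.
$$
There are at most $\log_2n$ of these sets. Their total size $T$ is at least $R(k^*/(4J))$. The ratio of $n/L$ to $k^*/(4J)$ lies between $1$ and $24\Lambda/p(u)$, so Lemma~\ref{Lcount} and (\ref{unif}) give $\Phi(n)\le c_6\Lambda^{\beta-1}JT$. We can therefore fix $\Lambda$, depending only on $u,\eta,C,\delta$, so that
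\begin{equation}\label{Lambda}
C\Phi(n)\le JT/16,\qquad 8/\Lambda+e^{-\Lambda}\le\delta/8 .
\end{equation}

All contexts of length at most $\log n/(2\log(1/\eta))$ have $q(v)\ge n^{-1/2}$, and so are counted in $T$. By Lemma~\ref{Ltree}(b), $T$ is at least $c_7\log n$, $c_7(\log n)^2$ and $n^{c_7}$ for the three types. Put $\kappa=1$, $1/2$ and $c_7/2$ respectively. Call $i$ {\it good} if
$$
2^{-i}<\eta^\ell,\qquad D_i\ne\emptyset,\qquad \log(e|D_i|)\ge\kappa L .
$$
The sets violating the first condition have total size bounded independently of $n$. Those violating one of the other two have total size $0$, $O((\log n)^{3/2})$ and $O(n^{c_7/2}\log n)$ for the three types. For large $n$, then, $\sum_{i\ \rm good}|D_i|\ge T/2$. By (\ref{unif}), all words in a good set are longer than $\ell$.

Let $G$ be the event that $A_n\le C\Phi(n)$ and that the first $k^*$ excursions end by time $n$. By the law of large numbers, $P_\theta(G)\ge\delta/2$ for large $n$. Let $U_i$ be the number of passes up to time $n$ at contexts in $D_i$. By (\ref{Lambda}),
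$$
\sum_{i\ \rm good}E_\theta(U_i|G)\le\frac J8\sum_{i\ \rm good}|D_i| .
$$
Choose a good $i$ with $E_\theta(U_i|G)\le J|D_i|/8$, and put
$$
D=D_i,\qquad k=2^{i+2}J,\qquad M=8J+\lceil\log|D|\rceil .
$$
Then $M\le\Gamma\log(e|D|)$ with $\Gamma=1+16\Lambda/\kappa$. By Markov's inequality the event $G\cap\{U_i\le J|D|/4\}$ has probability at least $\delta/4$. On it, at most a quarter of the contexts in $D$ have $J$ or more passes during the first $k$ excursions.

The number of visits to $v\in D$ during these excursions is binomial, with mean in $(2J,4J]$. By Chebyshev's inequality it is less than $J$ with probability at most $2/J$. So the probability that this happens for more than a quarter of $D$ is at most $8/J$. The number of visits exceeds $M$ with probability at most $e^{4J(e-1)-M}\le e^{-J}/|D|$. A context with at least $J$ visits and fewer than $J$ passes receives a forecast. Hence
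$$
P_\theta(F(D,k,M))\ge\delta/4-8/J-e^{-J}\ge\delta/8 . \eqno\Box
$$

We next turn these forecasts into errors. The size of the error must not depend on $\theta$ or on $D$.

\begin{lemma}\label{Lplant}
There is $0<\epsilon\le\eta$, depending only on $\Gamma,\eta,\delta$, such that for every $\theta\in\Theta$ there is $\ell(\theta)$ with the following property. Suppose that $D,k,M$ satisfy (\ref{band}), that the words of $D$ are longer than $\ell(\theta)$, and that $\theta=\theta_0$ on $D$. Then there is $\theta'\in\Theta$, equal to $\theta$ outside $D$, such that with $P_{\theta'}$-probability greater than $\delta/200$ some forecast made at a time $t$ with $S_t\in D$ differs from $\theta'(S_t)$ by at least $\epsilon$.
\end{lemma}

\noindent{\sc Proof:}
Choose $\ell(\theta)$ so that changing $\theta$ within $\Theta$ on longer words changes the law of $X_0^\tau$ by less than $\delta/300$ in total variation. Write $d=|D|$, $r=d^{-3/4}$ and $F=F(D,k,M)$.

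Let $\sigma_v$, $v\in D$, be independent variables, equal to $+1$ and $-1$ with probability $r/2$ each, and to $0$ otherwise. Put $\sigma_v=0$ outside $D$. Then $\theta+\epsilon\sigma\in\Theta$. Draw $X_0^\tau$ according to $P_\theta$, independently of $\sigma$, and draw the rows with the parameters $\theta+\epsilon\sigma$. Call the joint law $Q$.

Let $\cal G$ be the $\sigma$-field generated by $X_0^\tau$, the rows outside $D$, and the first $M$ entries of each row in $D$. These data determine the path up to the first time at which some context in $D$ is visited for the $(M+1)$st time. Hence $F\in\cal G$, and on $F$ the forecasts in the first $k$ excursions are $\cal G$-measurable.

On $\cal G$, the density of $Q$ with respect to $P_\theta$ is $\prod_{v\in D}{\cal L}_v$, where
$$
{\cal L}_v=1-r+\frac r2({\cal L}_v^++{\cal L}_v^-)
$$
and ${\cal L}_v^\pm$ is the likelihood ratio of the first $M$ entries in the row of $v$, for $\theta(v)\pm\epsilon$ against $\theta(v)$. Each entry contributes a factor between $1-\epsilon/(2\eta)$ and $1+\epsilon/(2\eta)$, and hence between $e^{-\epsilon/\eta}$ and $e^{\epsilon/\eta}$. With $\gamma=\Gamma\epsilon/\eta$ we obtain
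\begin{equation}\label{lik}
(ed)^{-\gamma}\le{\cal L}_v^\pm,\ {\cal L}_v\le(ed)^\gamma,\qquad
|{\cal L}_v-1|\le r((ed)^\gamma-1).
\end{equation}
Under $P_\theta$ the ${\cal L}_v$ are independent with mean one, so
$$
E_\theta\Big(\prod_{v\in D}{\cal L}_v-1\Big)^2
\le\exp\left(d^{-1/2}((ed)^\gamma-1)^2\right)-1 .
$$
For $\gamma\le1/8$ the exponent is at most $\gamma^2d^{-1/2}(ed)^{1/4}\log^2(ed)$, which is bounded by an absolute constant times $\gamma^2$. Fix $\epsilon\le\eta$ so small that $\gamma\le1/8$ and that the right side is at most $(\delta/16)^2$ for all $d\ge1$. Then the Cauchy--Schwarz inequality gives $Q(F)\ge\delta/16$.

Under $Q$, the $\sigma_v$ are conditionally independent given $\cal G$. By Bayes' formula and (\ref{lik}), for each sign,
$$
Q(\sigma_v=\pm1|{\cal G})=\frac{r{\cal L}_v^\pm}{2{\cal L}_v}
\ge\frac12d^{-3/4}(ed)^{-1/4}\ge\frac1{3d}.
$$
On $F$, at least $d/2$ contexts $v\in D$ receive a forecast in the first $k$ excursions. For each of them, the first such forecast is at distance at least $\epsilon$ from one of the two numbers $\theta(v)\pm\epsilon$. On $F$, the conditional probability that $\sigma_v$ has the corresponding sign for at least one of these $v$ is at least $1-e^{-1/6}>1/7$.

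Thus an error of the required kind has $Q$-probability at least $\delta/112$. The same bound holds conditionally on some value of $\sigma$. Put $\theta'=\theta+\epsilon\sigma$ for that value. The conditional law of the path differs from $P_{\theta'}$ only through the law of $X_0^\tau$, and $\delta/112-\delta/300>\delta/200$. \hfill$\Box$

\bigskip
Suppose now that the conclusion of Theorem~\ref{Thlower} fails for some $C$ and $\delta$. Then every finite modification $\theta\in\Theta$ of $\theta_0$ satisfies the hypothesis of Lemma~\ref{Lband}. Fix $\Gamma$ and $\epsilon$ as in the two lemmas, and put $\ell_1=1$.

Assume that $\theta_{j-1}\in\Theta$ and $\ell_j\ge j$ have been chosen, with $\theta_{j-1}=\theta_0$ on all words longer than $\ell_j$. Lemma~\ref{Lband} supplies a set $D^{(j)}$ of words longer than both $\ell_j$ and $\ell(\theta_{j-1})$. Lemma~\ref{Lplant} then supplies $\theta_j\in\Theta$, equal to $\theta_{j-1}$ outside $D^{(j)}$. For a sufficiently large $n_j$, the event
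$$
I_j=\left\{
\begin{array}{l}
\mbox{at some time $t\le n_j$ with $S_t\in D^{(j)}$, a forecast is made}\\
\mbox{which differs from $\theta_j(S_t)$ by at least $\epsilon$}
\end{array}\right\}
$$
has $P_{\theta_j}(I_j)>\delta/200$. This event depends only on $X_0^{n_j}$. By continuity we can choose $\ell_{j+1}$, exceeding the lengths of all words in $D^{(j)}$, such that $P_\theta(I_j)>\delta/200$ for every $\theta\in\Theta$ which agrees with $\theta_j$ on the words of length at most $\ell_{j+1}$. This completes the inductive step.

The $\theta_j$ converge pointwise to some $\theta_\infty\in\Theta$, which agrees with $\theta_j$ on the words of length at most $\ell_{j+1}$. Hence $P_{\theta_\infty}(I_j)>\delta/200$ for all $j$, and
$$
P_{\theta_\infty}(I_j\mbox{ occurs for infinitely many }j)\ge\delta/200 .
$$
On $I_j$, a forecast at some time $t\ge|S_t|>j$ differs by at least $\epsilon$ from
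$$
\theta_j(S_t)=\theta_\infty(S_t)=P_{\theta_\infty}(X_{t+1}=1|X_0^t).
$$
So the scheme is not consistent for $P_{\theta_\infty}$. This contradiction proves Theorem~\ref{Thlower}. \hfill$\Box$

\end{document}
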